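# A short proof for multivariate saddlepoint approximations to tail and conditional tail probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kolassa and Li proposed a signed root approximation to multivariate tail probabilities and asserted a relative error of $O(n^{-1})$, uniformly on compact sets. We show that the assertion fails for the formula as printed, and prove it after correcting the point of expansion and the coefficients. The result covers continuous and lattice variables, conditional probabilities and ordinates on either side of the mean. The printed formula is shown to have the stated accuracy in the central region. The proofs use one bent contour and Taylor's theorem.

## 1. Introduction

Consider the mean $\bar X=S_n/n$ of $n$ independent copies of a random vector $X\in\mathbb R^d$ that has a cumulant generating function. For $d_0\le d$, the quantity of interest is
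$$
P_n(t)=P(\bar X_j\ge t_j\text{ for }j\le d_0\mid \bar X_j=t_j\text{ for }j>d_0),
$$
with no conditioning when $d_0=d$. The main result of Kolassa and Li [7] is an approximation to $P_n(t)$ built from signed roots of likelihood ratio statistics. Their introduction states that its relative error is $O(n^{-1})$, uniformly for $t$ in a compact set, under regularity conditions that are not listed.

Taken literally, this statement is false. For two independent exponential variables, the relative error of the printed formula does not tend to zero. We therefore prove two results. Theorem 3.1 gives the full uniform bound for a corrected formula, which uses the same signed roots and again has one main term and $d_0$ boundary terms. Theorem 3.2 bounds the error of the printed formula, and gives $O(n^{-1})$ within $O(n^{-1/2})$ of the center of the distribution.

Daniels [1] introduced saddlepoint approximations for densities. For univariate tails, Robinson [11] integrated an expansion of the tilted distribution. Lugannani and Rice [9] instead made the exponent quadratic and separated the pole; see also [2]. Skovgaard [12] carried the second method over to conditional tails with $d_0=1$, and Wang [13] to bivariate tails.

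Kolassa [5] extended the first method to any dimension, under a positivity restriction. Apart from [7], this is the work closest to ours. Our practice of expanding the whole numerator at one point comes from [11] and [5].

Kolassa and Li [7] split the inversion integral into $2^{d_0}$ parts by inclusion and exclusion, and keep $d_0+1$ of them. They evaluate these by further changes of variable and Watson's lemma, taking error estimates from [5]. The conditional case needs an additional lemma and a result of [8].

We keep their coordinates, which build on [6, Chapter 6], and need none of these later steps. We minimize the exponent over the orthant bounded by the poles, and bend the contour slightly to the left at the minimizer. On this contour the integral of the *absolute value* of the integrand has the same order as the integral itself. Taylor remainders therefore give relative errors directly. The minimizer is the tilt belonging to Ney's dominating point [10], which is also combined with Fourier inversion in [3]. The bend is modeled on the Hankel contours of singularity analysis [4].

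Section 2 sets up the integral and the contour. Section 3 proves the approximations, and Section 4 derives their conditional forms. Section 5 gives two examples in which the printed formula fails.

## 2. Multivariate inversion

Let $K$ be the cumulant generating function of $X$, let $\Theta$ be the interior of its domain, and suppose that $0\in\Theta$. Put $m=d-d_0$; we allow $d_0=0$. We assume one of the following.

* **Continuous case.** Some $S_\ell$ has a bounded density. Set $D=\mathbb R^d$, $\rho(s)=s$ and $t^*=t$.
* **Lattice case.** $X\in\mathbb Z^d$, the differences of its possible values generate $\mathbb Z^d$, and $nt\in\mathbb Z^d$. Set $D=[-\pi,\pi]^d$ and $\rho(s)=2\sinh(s/2)$. Set $t_j^*=t_j-1/(2n)$ for $j\le d_0$, and $t_j^*=t_j$ otherwise.

In both cases $K''$ is positive definite. Write $k(\tau)=K(\tau)-\tau^Tt^*$. Let $\hat\tau$ be the unrestricted minimizer of $k$, let $\theta$ be the minimizer subject to $\tau_1,\dots,\tau_{d_0}\ge0$, and let $\tau^0$ be the minimizer subject to $\tau_1=\dots=\tau_{d_0}=0$.

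Throughout, $t^*$ ranges over a compact set $E$ on which $\theta$ and $\tau^0$ exist in $\Theta$. Since $K''>0$, they depend continuously on $t^*$. If the domain of $K$ is open, then $E$ may be any compact subset of the interior of the convex hull of the support. We take $n$ large. The positive constants $C$ and $\gamma$ may change from line to line, and all bounds are uniform over $E$.

Let $\chi_\sigma$ be the characteristic function of $X$ tilted by $\sigma$. For $\sigma$ in a compact subset of $\Theta$ and some integer $\nu$,
$$
|\chi_\sigma(y)|\le e^{-\gamma\min(|y|^2,1)}\quad(y\in D),\qquad \int_D|\chi_\sigma|^\nu\,dy\le C. \tag{2.1}
$$
For small $y$, the first bound is Taylor's theorem. On compact subsets of $D\setminus\{0\}$ it follows from $|\chi_\sigma|<1$ and continuity. This settles the lattice case. In the continuous case, the tilted versions of the density $f$ of $S_\ell$ form a compact set in $L^1$, so the Riemann–Lebesgue lemma holds uniformly. They are also bounded in $L^p$ for $p>1$ close to $1$, since $\int(e^{\sigma^Ts}f)^p\,ds\le\|f\|_\infty^{p-1}e^{\ell K(p\sigma)}$. The Hausdorff–Young inequality then gives the second bound.

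Take $\sigma\in\Theta$ with $\sigma_j>0$ for $j\le d_0$. Apply Fourier inversion to $S_n$, and integrate or sum over $s_j\ge nt_j$ for $j\le d_0$. By (2.1) and Fubini's theorem,
$$
P_n(t)=\frac{J}{f_n},\qquad J=\frac1{(2\pi i)^d}\int_{\sigma+iD}\omega,\qquad \omega=\frac{e^{nk(\tau)}\,d\tau}{\prod_{j\le d_0}\rho(\tau_j)}. \tag{2.2}
$$
Here $f_n$ is the continuous density, or the mass function, of the last $m$ coordinates of $S_n$ at $(nt_j)_{j>d_0}$. When $m=0$ we put $f_n=1$.

**The signed roots.** Let $k_j(\tau_1,\dots,\tau_j)$ be the minimum of $k$ over its remaining arguments. Let $\tilde\tau_j(\tau_1,\dots,\tau_{j-1})$ minimize $k_j$ over its last argument. Define
$$
r_j=\operatorname{sign}(\tau_j-\tilde\tau_j)\sqrt{2(k_j-k_{j-1})},\qquad
u_j=\begin{cases}r_j-r_j|_{\tau_j=0},&j\le d_0,\\ r_j,&j>d_0.\end{cases} \tag{2.3}
$$
Thus $k=k(\hat\tau)+\frac12\sum r_j^2$. In the notation of [7], $r_j=w_j-\hat w_j$, and $u_j=w_j-\tilde w_j$ for $j\le d_0$.

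When using (2.3), we assume that it is defined at $\theta$ for every $t^*\in E$, meaning that the minima involved are attained in $\Theta$. The rest of this section and Theorem 3.1 use only the properties in the next lemma. These also hold for the coordinates $u=\tau$, which need no such assumption.

**Lemma 2.1.** *Put $a=u(\theta)$. The inverse map $\tau(u)$ is holomorphic and bounded on a complex ball of fixed radius about $a$, and is real for real $u$. The matrix $B=\tau'(a)$ satisfies $\det B\ge\gamma$. For $j\le d_0$,*
$$
\tau_j=u_je_j(u),
$$
*where $e_j$ is holomorphic and bounded, and $e_j(a)\ge\gamma$.*

*Proof.* By the implicit function theorem, the minima in (2.3) are locally analytic in $(\tau,t^*)$, and $\partial_j^2k_j>0$. Where $\tau_j\ne\tilde\tau_j$, the function $r_j$ is analytic and $\partial_jr_j=\partial_jk_j/r_j>0$. Near $\tau_j=\tilde\tau_j$, the difference $k_j-k_{j-1}$ is $(\tau_j-\tilde\tau_j)^2$ times a positive analytic function, so again $r_j$ is analytic with $\partial_jr_j>0$.

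Hence $u'(\tau)$ is triangular with positive diagonal. For $j\le d_0$, the function $u_j$ increases strictly with $\tau_j$ and has a simple zero at $\tau_j=0$, so $u_j/\tau_j$ is analytic and positive. The inverse function theorem and compactness of $E$ finish the proof. ∎

Write $\Pi(u)=u_1\cdots u_{d_0}$. In the new coordinates,
$$
\omega=e^{ng(u)}G(u)\frac{du}{\Pi(u)},\qquad g(u)=k(\tau(u)),\qquad G(u)=\det\tau'(u)\prod_{j\le d_0}\frac{u_j}{\rho(\tau_j)}.
$$
Both $g$ and $G$ are holomorphic and bounded on a fixed ball about $a$, and $G(a)\ge\gamma$.

Let $\lambda=k'(\theta)$ and $v=u-a$. Because $\theta$ is a constrained minimum, $\lambda_j\ge0$, and $\lambda_j=0$ unless $j\le d_0$ and $\theta_j=a_j=0$. Expanding $k$ at $\theta$ therefore gives
$$
g(u)=k(\theta)+\sum_{j\le d_0}\lambda_jv_je_j(u)+\tfrac12v^TVv+O(|v|^3),\qquad V=B^TK''(\theta)B.
$$
The gradient $b=g'(a)$ has $b_j=\lambda_je_j(a)$ for $j\le d_0$. Thus
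$$
a_j\ge0,\quad b_j\ge0,\quad a_jb_j=0\quad(j\le d_0),\qquad b_j=0\quad(j>d_0). \tag{2.4}
$$
Define
$$
q(u)=k(\theta)+b^Tv+\tfrac12v^TVv,
$$
and let $c$ be the Taylor polynomial of degree three of $g-q$ at $a$. Near $a$,
$$
|g-q|+|c|\le C|v|\Big(|v|^2+\sum_j b_j|v_j|\Big),\qquad |g-q-c|\le C|v|^4. \tag{2.5}
$$
The bound on $|c|$ holds for all $v$.

**The contour.** Put $\alpha=\sqrt n\,a$ and $\beta=\sqrt n\,b$. Let $\Gamma$ consist of the points
$$
u=a+\frac z{\sqrt n},\qquad z_j=\frac1{1+\beta_j}-\kappa|y_j|+iy_j,\qquad y\in\mathbb R^d.
$$
The constant $\kappa\in(0,\frac12]$ is chosen small enough for (2.6) and (2.8) below. Set
$$
N=1+|y|^2+\sum_j\beta_j|y_j|,\qquad M=e^{nq(a)}\,n^{-m/2}\prod_{j\le d_0}(1+\alpha_j)^{-1}.
$$
We have $\operatorname{Re}\beta^Tz\le d-\kappa\sum\beta_j|y_j|$ and $\operatorname{Re}z^TVz\le C(1+\kappa^2|y|^2)-\gamma|y|^2$, with constants free of $\kappa$. Hence, for a fixed small $\kappa$,
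$$
|e^{nq(u)}|\le Ce^{nq(a)-\gamma N},\qquad |z|^2+\sum_j\beta_j|z_j|\le CN\qquad\text{on }\Gamma. \tag{2.6}
$$

For a polynomial $R$, define
$$
I_q[R]=\frac1{(2\pi i)^d}\int e^{nq(u)}R(u)\frac{du}{\Pi(u)},
$$
taken along vertical lines to the right of the poles. The integrand has Gaussian decay between those lines and $\Gamma$. By Cauchy's theorem, applied to one variable at a time, we may integrate over $\Gamma$ instead.

The next lemma uses only (2.4) and the bounds on the eigenvalues of $V$.

**Lemma 2.2.** *We have $I_q[1]\ge\gamma M$. For any fixed $\varepsilon>0$ and $p\ge0$,*
$$
e^{nq(a)}\int_\Gamma N^pe^{-\varepsilon N}\frac{|du|}{|\Pi(u)|}=O(M).
$$

*Proof.* For $j\le d_0$, the relation $\alpha_j\beta_j=0$ gives
$$
2|\alpha_j+z_j|\ge\operatorname{Re}(\alpha_j+z_j)+\kappa|y_j|=\frac{1+\alpha_j}{1+\beta_j}. \tag{2.7}
$$
Now $|du|/|\Pi(u)|=n^{-m/2}|dz|/\prod_{j\le d_0}|\alpha_j+z_j|$, and $\int e^{-\varepsilon N/2}dy\le C\prod_j(1+\beta_j)^{-1}$. The factors $1+\beta_j$ cancel, which proves the upper bound.

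For the lower bound, insert $(\alpha_j+z_j)^{-1}=\int_0^\infty e^{-(\alpha_j+z_j)s_j}ds_j$ on the vertical lines. With $\phi_V$ the centered normal density of covariance $V$, and $s_j=0$ for $j>d_0$, this gives
$$
I_q[1]=e^{nq(a)}n^{-m/2}\int_{[0,\infty)^{d_0}}e^{-\alpha^Ts}\phi_V(s-\beta)\,ds.
$$
On the box $0\le s_j-\beta_j\le(1+\alpha_j)^{-1}$ we have $\alpha^Ts\le d_0$, so the integrand is at least $\gamma$ there. ∎

**Lemma 2.3.** *Let $\Gamma_0$ be the part of $\Gamma$ with $|y|\le n^{1/8}$. Then*
$$
J=\frac1{(2\pi i)^d}\int_{\Gamma_0}e^{ng}G\,\frac{du}{\Pi(u)}+O(M/n).
$$

*Proof.* Since $M\ge\gamma n^{-d/2}e^{nk(\theta)}$, terms of size $n^C\exp\{nk(\theta)-\gamma n^{1/4}\}$ are negligible. Take $\sigma=\theta+n^{-1}(1,\dots,1)^T$ in (2.2). Slide the image of $\Gamma_0$ horizontally into $\sigma+iD$ by
$$
\tau^s=(1-s)\operatorname{Re}\tau(u)+s\sigma+i\operatorname{Im}\tau(u),\qquad u\in\Gamma_0,\quad 0\le s\le1.
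$$

*No pole is crossed.* Let $j\le d_0$. On $\Gamma_0$ we have $|u_j|\ge\gamma/n$ by (2.7), and $|\arg u_j|\le\pi/2+\kappa$. Since $e_j(u)=e_j(a)+o(1)$, it follows that $|\tau_j|\ge\gamma/n$ and $|\arg\tau_j|\le2\pi/3$. So $\operatorname{Re}\tau^s_j+|\operatorname{Im}\tau^s_j|\ge\gamma/n$ at $s=0$. This also holds at $s=1$, and hence for all $s$. Therefore $|\rho(\tau_j^s)|\ge\gamma/n$.

*The rim $|y|=n^{1/8}$ contributes negligibly.* If $\lambda_j>0$, then $\theta_j=a_j=0$. As $|\operatorname{Im}e_j|\le\kappa\operatorname{Re}e_j$ for large $n$,
$$
\sqrt n\operatorname{Re}\tau_j(u)=\operatorname{Re}(z_je_j)\le C/(1+\beta_j).
$$
Hence $n\lambda^T\operatorname{Re}(\tau^s-\theta)\le C$. Write $\sqrt n(\tau^s-\theta)=\xi+i\eta$. Since $\sqrt n(\tau(u)-\theta)=Bz+o(1)$, on the rim we have $|\xi|\le C(1+\kappa|y|)$ and $\gamma|y|\le|\eta|\le C|y|$, with constants free of $\kappa$. For small $\kappa$, Taylor's theorem gives
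$$
n\operatorname{Re}\{k(\tau^s)-k(\theta)\}\le C+C|\xi|^2-\gamma|\eta|^2\le-\gamma n^{1/4}. \tag{2.8}
$$
The surface swept out by the rim has bounded area, and the holomorphic $d$-form $\omega$ is closed. By Stokes' theorem, its integrals at $s=0$ and $s=1$ differ negligibly.

*The final surface carries almost all of $J$.* The map $y\mapsto\eta$ is continuous and piecewise smooth, vanishes at $0$, and has derivative $B+o(1)$. It is therefore injective and orientation preserving, and its image contains the ball $|\eta|\le\gamma n^{1/8}$. On the rest of $\sigma+iD$ we have $|\operatorname{Im}\tau|\ge\gamma n^{-3/8}$. That part is negligible by (2.1), because $nk(\sigma)\le nk(\theta)+C$ and $|\rho(\tau_j)|\ge\gamma/n$. ∎

## 3. Multivariate distribution approximation

In the unconditional case, $J=P_n(t)$. We state the results for $J$ with any $m$, so that they also serve in Section 4. Define
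$$
A_n=I_q[R],\qquad R(u)=G(a)\{1+nc(u)\}+G'(a)(u-a). \tag{3.1}
$$

**Theorem 3.1.** *Uniformly for $t^*\in E$,*
$$
J=A_n\{1+O(n^{-1})\},
$$
*and $J\ge\gamma M$.*

*Proof.* Put $\Delta=n(g-q)$. By (2.5) and (2.6), on $\Gamma_0$,
$$
|\Delta|\le Cn^{-1/2}|z|N,\qquad |\Delta-nc|\le CN^2/n,\qquad |v|^2\le CN/n.
$$
Consider the identity
$$
\begin{aligned}
e^\Delta G-R={}&(e^\Delta-1-\Delta)G+\Delta\{G-G(a)\}\\
&+(\Delta-nc)G(a)+\{G-G(a)-G'(a)v\}.
\end{aligned} \tag{3.2}
$$
Each of the four terms is $O(n^{-1}N^3e^{|\Delta|})$. Also $|\Delta|\le Cn^{-3/8}N$, so (2.6) gives
$$
|e^{ng}G-e^{nq}R|\le Cn^{-1}N^3e^{nq(a)-\gamma N}\qquad\text{on }\Gamma_0.
$$
On all of $\Gamma$ we have $R=G(a)+O(n^{-1/2}N^{3/2})$. Off $\Gamma_0$ we have $N^4\ge n$, so $|R|\le Cn^{-1}N^6$ there. Lemmas 2.2 and 2.3 now give
$$
J=A_n+O(M/n),\qquad A_n=G(a)I_q[1]+O(M/\sqrt n)\ge\gamma M. \tag{3.3}
$$
Both assertions follow. ∎

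The approximation is explicit. Let $\bar\Phi(x;V)=P(Z\ge x)$ for a centered normal vector $Z$ with covariance $V$. If $m=0$, the normal case of (2.2) and differentiation under the integral give
$$
A_n=e^{nq(0)}\,R(-n^{-1}\nabla_x)\,\bar\Phi(\sqrt n\,x;V)\Big|_{x=Va-b}. \tag{3.4}
$$

We turn to the printed formula, using the coordinates (2.3). Put $\hat u=u(\hat\tau)$. Let $\hat q$ be the quadratic Taylor polynomial of $g$ at $\hat u$, and let $\hat c$ be the cubic term. The approximation of [7] is
$$
\hat A_n=G(0)\,I_{\hat q}[1+n\hat c]+\sum_{j\le d_0}h_j\,I_{\hat q}[u_j]. \tag{3.5}
$$
Here $h_j$ is the slope of a chord of $G$ along the $j$th axis, from $0$ to a point $s_j=O(|\hat u|)$, read as a derivative if $s_j=0$. When $d_0=1$, or when the components are independent, $s_j=\hat u_j$. Nothing else about $s_j$ will matter.

The first term of (3.5) is the term $I^\varnothing$ of [7, (3.3), (4.5)]. The others are the Gaussian integrals for $I^{\{j\}}$ in [7, (3.10), (4.7)]. Those are computed with $w_j$ in place of $u_j$, which shears the quadratic in a variable without a pole and leaves the integral unchanged.

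If $\hat\tau_j\ge0$ for all $j\le d_0$, then $a=\hat u$, $q=\hat q$ and $c=\hat c$. In that case (3.1) and (3.5) combine the same integrals and differ only in their scalar coefficients.

**Theorem 3.2.** *Let $\delta=\max_{j\le d_0}|\hat\tau_j|$. There is $\delta_0>0$ such that, for each fixed $L$,*
$$
\hat A_n=J\{1+O(n^{-1}+\delta^2)\},
$$
*uniformly over those $t^*\in E$ with $-Ln^{-1/2}\le\hat\tau_j\le\delta_0$ for all $j\le d_0$. In particular, the relative error is $O(n^{-1})$ when $\delta=O(n^{-1/2})$.*

*Proof.* Replace the negative entries among $\hat\tau_1,\dots,\hat\tau_{d_0}$ by zero. Comparing $\theta$ with this point shows that $k(\theta)\le k(\hat\tau)+C/n$. Hence $\theta-\hat\tau$, $a-\hat u$ and $\lambda$ are $O(n^{-1/2})$. Also $\hat u=O(\delta)$, since its last $m$ entries vanish. For small $\delta_0$, all the points involved lie well inside the ball on which $g$ and $G$ are holomorphic.

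At $a$, the value, gradient and Hessian of $\hat q-q$ are $O(n^{-3/2})$, $O(n^{-1})$ and $O(n^{-1/2})$, respectively. So $n|\hat q-q|\le Cn^{-1/2}N$ on $\Gamma$, and $e^{n\hat q}$ obeys the bound in (2.6).

Put $\Delta=n(g-\hat q)$ and $\epsilon=\delta+n^{-1/2}$, and set $h_j=\partial_jG(0)$ for $j>d_0$. Then $h=G'(0)+O(\delta)$. On $\Gamma_0$ we have $N\le Cn^{1/4}$ and $|u|\le C\epsilon N^{1/2}$, and
$$
|\Delta|\le Cn^{-1/2}N^{3/2},\qquad|\Delta-n\hat c|\le CN^2/n,\qquad G=G(0)+h^Tu+O(\epsilon^2N).
$$
Splitting as in (3.2) gives
$$
e^\Delta G=G(0)(1+n\hat c)+h^Tu+O(\epsilon^2N^3).
$$
Integrate as in the proof of Theorem 3.1. The terms $h_ju_j$ with $j>d_0$ contribute zero, because $\hat q$ is even in those variables. Thus $J=\hat A_n+O(\epsilon^2M)$, and $J\ge\gamma M$ completes the proof. ∎

**Remark.** For $d_0=1$, (3.5) is the formula of [9] and [12], and the same contour gives the rate $O(n^{-1})$ on all of $E$. Here $g=\hat q$ has identity Hessian, and $a$ is $0$ or $\hat u$. So $G-G(0)-h_1u_1$ vanishes at $a$, and its $u_1$-derivative there is $O(|\hat u_1|)$. Taylor's theorem and the lemmas give
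$$
J-\hat A_n=O(|I_g[\hat u_1v_1]|+M/n).
$$
If $a=0$, then $|\hat u_1v_1|=b_1|v_1|\le CN/n$. If $a=\hat u$, then $\hat u_1v_1=u_1v_1+O(N/n)$, and $I_g[u_1v_1]=0$ by symmetry. In both cases $J-\hat A_n=O(M/n)$.

## 4. Multivariate conditional distribution approximation

Only the denominator $f_n$ of (2.2) remains. Let $H$ be the lower right $m\times m$ block of $K''(\tau^0)$, and put
$$
\hat f_n=(2\pi n)^{-m/2}(\det H)^{-1/2}e^{nk(\tau^0)}.
$$
This is the usual saddlepoint density, which is also the denominator used in [7].

**Corollary 4.1.** *Uniformly for $t^*\in E$,*
$$
P_n(t)=\frac{A_n}{\hat f_n}\{1+O(n^{-1})\}.
$$
*Under the conditions of Theorem 3.2, $\hat A_n/\hat f_n=P_n(t)\{1+O(n^{-1}+\delta^2)\}$.*

*Proof.* The last $m$ coordinates of $X$ satisfy the assumptions of Section 2. This is immediate in the lattice case. In the continuous case, (2.1) and inversion with $\sigma$ on a small sphere about $0$ bound the density of $S_\nu$ by $Ce^{-\gamma|s|}$, so its marginal densities are bounded.

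Apply Theorem 3.1 to these coordinates, with no poles and with $u=\tau$. The linear and cubic terms of $R$ integrate to zero, leaving $f_n=\hat f_n\{1+O(n^{-1})\}$. Now use (2.2) and Theorems 3.1 and 3.2. ∎

In the coordinates (2.3), the last $m$ variables enter $g$ and $q$ only through $\frac12\sum_{j>d_0}u_j^2$, and they do not enter $c$. They can therefore be integrated out exactly. If a circle denotes restriction to the first $d_0$ variables, the others being set to zero, then
$$
\frac{A_n}{\hat f_n}=(\det H)^{1/2}e^{n\{q(0)-k(\tau^0)\}}\,R^\circ(-n^{-1}\nabla_x)\,\bar\Phi(\sqrt n\,x;V^\circ)\Big|_{x=V^\circ a^\circ-b^\circ}.
$$
As in [7], only normal probabilities of dimension at most $d_0$ are needed.

## 5. Two examples

Both examples are continuous, with $d=d_0=2$. We write $\phi$ and $\bar\Phi$ for the standard normal density and tail.

The first example shows why the coefficients in (3.5) must be changed. Let $X$ have independent standard exponential components, and fix $t=(x,x)$ with $x>1$. Then $g$ is quadratic, and $a=\hat u=(w,w)$ with $w=\sqrt{2(x-1-\log x)}$. Moreover $G(u)=G_1(u_1)G_1(u_2)$, where $G_1(0)=1$ and
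$$
\zeta:=G_1(w)=\frac{w}{x-1}<1.
$$
The printed formula is
$$
\hat A_n=\bar\Phi(\sqrt n\,w)^2+\frac{2(\zeta-1)}{\sqrt n\,w}\,\phi(\sqrt n\,w)\,\bar\Phi(\sqrt n\,w).
$$
By (3.3), $P_n(t)/\bar\Phi(\sqrt n\,w)^2\to\zeta^2$. Since $\phi(s)/\{s\bar\Phi(s)\}\to1$ as $s\to\infty$,
$$
\frac{\hat A_n}{P_n(t)}\longrightarrow\frac{2\zeta-1}{\zeta^2}=1-\Big(1-\frac1\zeta\Big)^2\ne1.
$$
The limit is about $0.92$ at $x=2$, and it is negative at $x=7$. As $x\downarrow1$, the limiting relative error is asymptotic to $-\delta^2/9$, so the order $\delta^2$ in Theorem 3.2 is sharp. The cause is the term $I^{\{1,2\}}$ discarded in [7, (2.11)]. It has order $\phi(\sqrt n\,w)^2/n$, and at a fixed ordinate so does the probability itself.

The second example shows why the point of expansion must be moved. Let $X=(\sqrt Y\,Z,\,Y)$, where $Y$ is standard exponential and $Z$ is an independent standard normal variable. Then $S_2$ has a bounded density, and $K(\tau)=-\log(1-\tau_2-\tau_1^2/2)$. Fix a small $s>0$ and take $t=(-s,1)$, so that $\hat\tau=(-s,-s^2/2)$. The law of large numbers and the central limit theorem give $P_n(t)\to\frac12$.

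Let
$$
F(x)=\{-2\log(1-x^2/2)-x^2\}^{1/2}=x^2/2+O(x^4).
$$
From (2.3),
$$
g(u)=su_1+\tfrac12u_1^2+\tfrac12\{u_2+F(u_1)\}^2.
$$
Put $\mu=sF'(s)-F(s)>0$ and $\Lambda=u_2-F'(s)u_1-\mu$. Expanding at $\hat u=(-s,-F(s))$ gives
$$
\hat q=su_1+\tfrac12u_1^2+\tfrac12\Lambda^2,\qquad\hat c=\tfrac12F''(s)(u_1+s)^2\Lambda.
$$
Since $n\Lambda e^{n\hat q}=\partial_2e^{n\hat q}$, integration by parts replaces $n\hat c$ in (3.5) by $\frac12F''(s)(u_1+s)^2/u_2$.

At the point $(0,\mu)$, the quadratic $\hat q$ has value $0$ and gradient $(s,0)$, so (2.4) holds there. Apply (2.6) and Lemma 2.2 to this quadratic and this point. Then $M=O(n^{-1/2})$, and $|u_2|\ge\mu/2$ on the contour by (2.7). Hence $\hat A_n=O(n^{-1/2})$, although $P_n(t)\to\frac12$. The lower bound on $\hat\tau_j$ in Theorem 3.2 therefore cannot be dropped. The corrected formula expands at $\theta=0$, and by Theorem 3.1 its relative error is $O(n^{-1})$.
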